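\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mamba Without Its Gate Can Learn Features In-Context\\ from the Noise of Its State}
\author{Claude}
\date{Autonomous unpublished manuscript}

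\begin{document}
\maketitle

\begin{abstract}
Mamba's ability to extract the feature of a single-index target from a prompt has been attributed to its gate. Without the gate, the state built on a quadratic embedding has mean zero once the information exponent exceeds two. We determine how much this zero-mean state still knows. Let the inputs have dimension $d$, let the feature lie in a known subspace of dimension $r$, and let $\ell_*$ be the first power of the link that correlates with $\He_1$ or $\He_2$. We prove that the ungated state of $N$ examples is worth
\[
\Neff=N\min\{1,d/N\}^{\ell_*-1}
\]
examples. Up to logarithmic factors, an explicit readout recovers the feature when $\Neff\gg r$, and no readout beats a constant predictor when $\Neff\ll r$. Thus the \emph{irrelevant} input coordinates can replace the gate: if $d\gg r$, every polynomial link is learnable from $\tO(r)$ examples. On the other hand, for $\ell_*\ge3$ a longer context erases the feature, and input-independent forgetting restores it. When $r$ is proportional to $d$, we compute the exact limit of the optimal overlap and locate its phase transition.
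\end{abstract}

\section{Introduction}

Linear attention \citep{kat20} and Mamba \citep{gu24} compress a prompt into a state of fixed size, so their in-context learning (ICL) is limited by what the state retains. For targets $y\approx g_*(\ip{\beta}{x})$, \citet{oh25} proved that a pretrained Mamba layer over a degree-two embedding $\phi$ extracts the feature $\beta$ from the context. They credit this to the gate, through an argument about expectations (their Section 4.1). If the gate is removed, the state becomes $\sum_jy_j\phi(x_j)$, and its mean vanishes whenever $g_*$ has no Hermite component of degree one or two.

The law of this state nevertheless depends on $\beta$. Its noise is built from the labels and is spread over $\Theta(d^2)$ coordinates. When $r\ll d$, most of these coordinates involve input directions that no task uses, and the pretraining of \citet{oh25} learns to discard them. This leads to our question:
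\begin{center}
\emph{How much does an ungated state know about the feature when its mean knows nothing?}
\end{center}

\subsection{Summary of Contributions}
\begin{itemize}
\item For every polynomial link, we characterize up to logarithmic factors the dimensions and context lengths at which the ungated state determines the feature (Theorem~\ref{thm:main}). The readout runs in polynomial time. The matching impossibility result covers all measurable readouts at infinite precision.
\item We show that when $d\gg r$, an ungated state supports prediction at the noise level from $\tO(r)$ examples, which is optimal up to logarithms. For some links this ability disappears at long contexts. A fixed decay preserves it at all lengths (Corollary~\ref{cor:decay}).
\item When $r/d$ tends to a positive constant, we give a closed formula for the optimal overlap with the feature (Theorem~\ref{thm:exact}).
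\end{itemize}

\subsection{Related Works}
\paragraph{In-Context Learning of Single-Index Models.}
Sufficient test lengths are $r^{\Theta(\deg g_*)}$ for a linear Transformer \citep{oko24}, $r^{\Theta(\mathrm{ge})}$ for a softmax Transformer \citep{nis25}, and $\tO(r^{3\,\mathrm{ge}})$ for Mamba \citep{oh25}, where $\mathrm{ge}\in\{1,2\}$ is the generative exponent. These works also analyze pretraining, which we do not. \citet{letey26} find that a reduced linear-attention predictor treats the nonlinear part of the link as noise. \citet{gu26} compare nonlinearities placed before and after linear attention, for links with a nonzero linear component. They observe that a longer prompt can hurt a readout tuned to another length. The loss that we prove affects every readout.

\paragraph{Label Transformations and Spectral Methods.}
The quadratic part of our state is the matrix of principal Hessian directions \citep{li92}. The usual remedy for a vanishing mean is to transform the labels before averaging \citep{mm19,luli20,cm20,dam24}, and powers suffice for polynomial links \citep{lee24}. We recover the powers after averaging. In symmetric cases our exact formula coincides with the overlap in the spiked covariance model \citep{bbp05,paul07}.

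\paragraph{Sketching and Wishart Matrices.}
Our readout adapts an idea from sketching, where products of random projections estimate higher moments \citep{ams99,lnw14,kv17}. Here the irrelevant coordinates supply the projections. Cancellation of matched moments also underlies lower bounds for Schatten norms, such as that of \citet{yang26}, who smooths the input by adding a Gaussian matrix. Our data distribution is prescribed, so we must find such a component inside the state. A Gaussian approximation does not suffice: Wishart matrices are Gaussian in total variation only for $N\gg d^3$ \citep{bder16}, and pass through infinitely many regimes below that \citep{cw19}. The transitions studied here occur at $N\le d^2$.

\section{Problem Setting}
\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Asymptotics are for $d\to\infty$ with the link and noise level fixed, and with $N\le d^{C^*}$ for a fixed $C^*$. The symbol $\tO$ hides powers of $\log d$. An event holds \emph{with high probability} if it fails with probability at most $d^{-C_0}$, where $C_0$ is as large a constant as we need.

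\subsection{Data Distribution}
We use the distribution of \citet{oh25}. The feature $\beta$ is uniform on the unit sphere of the coordinates $\cI=\{1,\dots,r\}$ of $\R^d$. The $N$ context examples and the query $(x,y)$ are drawn independently given $\beta$, with
\[
x_j\sim\mathcal N(0,I_d),\qquad z_j=\ip{\beta}{x_j},\qquad y_j=g_*(z_j)+\zeta_j,\qquad \zeta_j\sim\mathrm{Unif}\{\pm\tau\}.
\]
Here $\tau\ge0$, and $g_*$ is a polynomial with Gaussian mean $0$ and variance $1$.

\subsection{The Ungated State and Its Readouts}
The embedding $\phi(x)$ lists the Hermite polynomials of degree at most two in $x$. The predictor of \citet{oh25} reads the label channel of a Mamba layer, which evolves as $H_j=(1-\sigma_j)H_{j-1}+\sigma_jy_j\phi(x_j)$ with $\sigma_j$ a sigmoid function of $y_j$. If $\sigma_j$ ignores its input, then up to scale
\begin{equation}\label{eq:rec}
H_j=\lambda H_{j-1}+y_j\phi(x_j),\qquad H_0=0.
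\end{equation}
Unless stated otherwise we take $\lambda=1$, which is linear attention. The final state $H$ then consists of
\[
\sum_jy_j,\qquad v=\sum_jy_jx_j,\qquad M=\sum_jy_j(x_jx_j^\top-I_d).
\]

\begin{definition}[Optimal Readout]
A readout is a measurable function of $H$, and also of $x$ when it predicts. It may depend on $N$ and on the shared structure $(\cI,g_*,\tau)$. We set
\[
\cQ_N=\sup_{|\hat\beta|\le1}\E\ip{\hat\beta(H)}{\beta}^2,\qquad
\cR_N=\inf_{\hat y}\E|\hat y(H,x)-y|.
\]
\end{definition}
The error $\cR_N$ lies between the noise level $\tau$ and the error $\cR_0=\min_a\E|y-a|>\tau$ of the best constant. Since $\phi$ has a constant coordinate, a layer with enough heads can pass all of $H$ to the network above it. The predictor of \citet{oh25} passes on only one scalar.

\section{An Ungated State Is Worth $\Neff$ Examples}
\subsection{Preliminaries}
For a single example put $b_{m,p}=\E[y^m\He_p(z)]$.

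\begin{definition}
For $p=1,2$ let $\ell_p=\min\{m\ge1:b_{m,p}\ne0\}$, and let $\ell_*=\min\{\ell_1,\ell_2\}$. Define
\[
N_m=N\min\{1,d/N\}^{m-1},\qquad \Neff=N_{\ell_*}.
\]
\end{definition}
By the binomial theorem, $\ell_p$ does not depend on $\tau$. It is the index $e_p(g_*)$ of \citet{oh25}, where it affects only logarithmic factors. The state has mean zero exactly when $\ell_*\ge2$.

\begin{lemma}[\citealp{lee24}; Lemma A.5 in \citealp{oh25}]\label{lem:finite}
Every polynomial link has $\ell_2<\infty$. If the link is not even, then also $\ell_1<\infty$.
\end{lemma}
The links $\He_k/\sqrt{k!}$ with $k\ge3$ have $b_{2,2}=2k$, and hence $\ell_*=2$. Every positive integer occurs as $\ell_*$ (Proposition~\ref{prop:exist}).

\subsection{Main Results}
\begin{theorem}\label{thm:main}
For every polynomial link, the following hold with a sufficiently large constant $C$.
\begin{enumerate}
\item[(i)] Let $d\ge2r$. A polynomial-time readout returns a unit vector with $\min_\pm|\hat\beta\pm\beta|^2=\tO(r/\Neff)$ with high probability. If $\Neff\ge r\log^Cd$, and either $g_*$ is even or $N_{\ell_1}\ge\log^Cd$, then $\cR_N=\tau+o(1)$.
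\item[(ii)] For all $r\le d$,
\[
\cQ_N\le\tO\Big(\frac{1+\Neff}{r}\Big),\qquad \cR_N\ge\cR_0-O\big(\cQ_N^{1/4}\big).
\]
\end{enumerate}
\end{theorem}
The condition on $N_{\ell_1}$ serves only to fix the sign of $\beta$, and it is automatic for $N\le d$. Table~\ref{tab} shows the resulting regimes when $r$ exceeds a large power of $\log d$, as \citet{oh25} also assume.

\begin{table}[h]
\centering
\caption{When the ungated state determines $\pm\beta$, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Link & Necessary and sufficient condition & Effect of examples beyond $N=d$\\
\midrule
$\ell_*=1$ & $N\gg r$ & $\Neff$ grows\\
$\ell_*=2$ & $N\gg r$ and $d\gg r$ & $\Neff$ stays at $d$\\
$\ell_*\ge3$ & $r\ll N\ll d\,(d/r)^{1/(\ell_*-2)}$ & $\Neff$ decays\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Irrelevant Coordinates Replace the Gate.}
For $N\le d$ we have $\Neff=N$ for every link. Hence $\tO(r)$ examples suffice when $d\gg r$, whatever the degree or information exponent. This does not contradict lower bounds for correlational statistical queries. Those allow adversarial errors in each statistic, whereas our readout uses the actual sampling errors.

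\paragraph{Forgetting Helps on a Stationary Task.}
If $\ell_*\ge3$, $r\ge\log^Cd$ and $N\ge d^2$, part (ii) gives $\cR_N=\cR_0-o(1)$. A time-invariant decay removes this failure.
\begin{corollary}\label{cor:decay}
Take $\lambda=1-1/d$ in \eqref{eq:rec}. For every polynomial link, if $\min\{N,d\}\ge r\log^Cd$, then a polynomial-time readout has prediction error $\tau+o(1)$.
\end{corollary}

\paragraph{The Exact Overlap.}
For $\ell_*=2$ the critical regime is $d\asymp r$, and there we can identify the constant. Let
\[
\mu=\frac{\E[y^2z]}{\E[y^2]},\qquad \kappa=\frac{\E[y^2z^2]}{\E[y^2]},\qquad s=\kappa-\mu^2>0,\qquad \delta=s-1.
\]
Thus $\mu$ and $s$ are the mean and variance of $z$ after reweighting by $y^2$.

\begin{theorem}\label{thm:exact}
Let $\ell_*\ge2$, $r/d\to\alpha\in(0,1]$, and $N\ge d\log^Cd$ with $C$ sufficiently large. Put $\omega=s\mu^2+\delta^2+\alpha$ and
\[
q=1-\frac{2\alpha s}{\omega+2\alpha\delta+\sqrt{\omega^2-4\alpha\delta^2}}.
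\]
If $\mu\ne0$ or $\alpha<1$, then $\cQ_N\to q$, and a spectral readout attains this limit. If $\mu=0$ and $\alpha=1$, then $q/2-o(1)\le\cQ_N\le q+o(1)$, and a readout finds a projector $\Pi$ of rank at most two with $\E|\Pi\beta|^2\to q$.
\end{theorem}

For $\mu=0$ the formula gives $q=0$ when $\delta^2\le\alpha$, and $q=(\delta^2-\alpha)/(\delta^2+\alpha\delta)$ otherwise. This is the overlap of PCA on exactly $d$ samples from $\mathcal N(0,I_r+\delta\beta\beta^\top)$. Since $q$ increases with $\omega$, a nonvanishing overlap is possible if and only if $\mu\ne0$ or $\delta^2>\alpha$. We always have $q<1$, and $q$ does not depend on $N$. For the link $\He_3/\sqrt6$ and the ratio $r/d=1/4$ used in the experiments of \citet{oh25}, with $\tau=0$, we get $q=143/150$.

\section{Proof Overview}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:decay}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:main}(ii), and Appendix~\ref{app:exact} proves Theorem~\ref{thm:exact}.

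\subsection{Recovering Powers of the Labels}
Let $Y=\mathrm{diag}(y_j)$ and $\tilde X=[\mathbf 1,X_\cI]$, where $X_\cI\in\R^{N\times r}$ holds the relevant input coordinates. Choose disjoint blocks of $d_0=\Theta(d)$ irrelevant coordinates, with data matrices $\Xi_1,\Xi_2,\dots\in\R^{N\times d_0}$. Set $T_1=\tilde X^\top Y\tilde X$ and
\begin{equation}\label{eq:T}
T_m=d_0^{-(m-1)}(\tilde X^\top Y\Xi_1)(\Xi_1^\top Y\Xi_2)\cdots(\Xi_{m-1}^\top Y\tilde X).
\end{equation}
Every factor can be read from the state. The matrices $\Xi_i\Xi_i^\top/d_0$ are independent with mean $I_N$, so $T_m$ is an unbiased estimate of $\tilde X^\top Y^m\tilde X$. This is the relevant part of the state that the gate $y\mapsto y^{m-1}$ would have written. The relative error is $\tO(\sqrt{r/N_m})$.

\subsection{Ruling Out Better Readouts}
We bound how fast the law of $H$ changes as $\beta$ rotates, in the spirit of the van Trees inequality \citep{gl95}. Gaussian integration by parts expands this derivative in powers of the labels. The $m$-th term has size $\tO(\sqrt{N_m})$, but for $m<\ell_*$ its coefficient has mean zero and the size drops to $\tO(1)$.

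The difficulty is that the expansion differentiates an arbitrary readout many times. We use the fact that the labels take both signs. Pairing positive with negative labels produces a subspace of $\R^N$, of dimension $\Theta(N)$, on which the quadratic form $Y$ vanishes. The state is affine in the corresponding part of the data. Apart from three scalars, it therefore contains an exact Gaussian component of variance $\Theta(N)$ in every direction, and this component absorbs the derivatives.

Keeping the leading term of the same expansion gives more. There are an explicit matrix $\Lambda(H)$ and a vector $h(H)$ such that $\Lambda\beta-h$ is asymptotically orthogonal to every readout. Solving this linear relation yields Theorem~\ref{thm:exact}.

\section{Conclusion}
A zero-mean state can determine the feature, and $\Neff$ measures how well. The gate places the feature in the mean of the state, where one scalar can read it. Without the gate, the feature is stored in the fluctuations. Recovering it then requires irrelevant coordinates and, for $\ell_*\ge3$, a context that is not too long or a state that forgets.

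Our results have three limitations. The readouts are constructed, and we do not show that gradient-based pretraining finds them. The impossibility results concern the label channel of one layer with the quadratic embedding, and they do not cover further channels or layers. Finally, Theorem~\ref{thm:main} leaves logarithmic gaps, and we do not prove that its condition for recovering the sign is necessary.

\appendix

\section{Proof Preliminaries}
\subsection{Standard Estimates}
Let $\Gamma$ be an $n\times k$ matrix of independent standard Gaussians. We use the following facts.
\begin{enumerate}
\item[(P1)] For a fixed polynomial $P$ and deterministic $w_j\in[0,1]$, with high probability $\max_j|P(y_j,z_j)|=\tO(1)$ and $\sum_jw_j(P(y_j,z_j)-\E P)=\tO(\sqrt N)$. This follows from hypercontractivity.
\item[(P2)] For deterministic diagonal $D$ and $u\ge k$, with probability at least $1-2e^{-u}$,
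\[
\|\Gamma^\top D\Gamma-(\tr D)I\|\le C(\sqrt u\,\|D\|_F+u\|D\|).
\]
This is Bernstein's inequality on a net of the sphere.
\item[(P3)] If $n\ge2k\ge4$, the pseudoinverse satisfies $\mathbb P(\|\Gamma^+\|>t/\sqrt n)\le(2e/t)^{n-k+1}$ \citep{cd05}.
\item[(P4)] Let $k\to\infty$. The spectral law of $\Gamma^\top\Gamma/n$ tends to the Marchenko--Pastur law $\mathrm{MP}_\alpha$ if $k/n\to\alpha\in(0,1]$. That of $(\Gamma^\top\Gamma-nI)/\sqrt{nk}$ tends to the semicircle law on $[-2,2]$ if $n/k\to\infty$, as does that of a normalized GOE matrix. In each case the extreme eigenvalues tend in probability to the endpoints of the support \citep{by88,ds01,bs10}.
\end{enumerate}
The endpoints for $\mathrm{MP}_\alpha$ are $x_\pm=(1\pm\sqrt\alpha)^2$. If $a-bx>0$ on $(x_-,x_+)$, its Stieltjes transform gives
\begin{equation}\label{eq:mp}
\int\frac{\mathrm{MP}_\alpha(dx)}{a-bx}=\frac{2}{a+(\alpha-1)b+\sqrt{(a-bx_+)(a-bx_-)}}.
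\end{equation}

\subsection{Every Exponent Occurs}
\begin{proposition}\label{prop:exist}
For every $\ell\ge1$ there is an even polynomial link with $\ell_*=\ell$.
\end{proposition}
\begin{proof}
On the even functions in Gaussian $L^{2\ell}$, consider the smooth map $\Psi(g)=(\E[g^m\He_2])_{m=1}^\ell$. Let $g_0(z)=|z|e^{-z^2/2}$, a variant of an example of \citet{dam24}. For $z>0$ we have $g_0'=-\He_2(z)e^{-z^2/2}$. So $\E[g_0^m\He_2]$ is a multiple of $\int_0^\infty g_0^mg_0'=0$, and $\Psi(g_0)=0$.

The derivative of $\Psi$ at $g_0$ is onto, because the functions $g_0^{m-1}\He_2$ are linearly independent. Even polynomials are dense, so the derivative is invertible on some $\ell$-dimensional space of them. By the implicit function theorem, an even polynomial close to $g_0$ can be corrected within that space so that $\Psi=(0,\dots,0,\epsilon)$ with $\epsilon\ne0$. Centering and scaling preserve $\ell_2=\ell$, and evenness gives $\ell_1=\infty$.
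\end{proof}

\section{Reading the Feature from the State}\label{app:upper}
Put $K_i=\Xi_i\Xi_i^\top/d_0$, so that $T_m=\tilde X^\top YK_1Y\cdots K_{m-1}Y\tilde X$.

\begin{lemma}\label{lem:sketch}
Fix $m$. Let $A,B$ have $N$ rows and at most $k\le d$ columns. Suppose that $(A,B,Y)$ is independent of $\Xi_1,\dots,\Xi_{m-1}$ and that $\|Y\|=\tO(1)$. Then, with high probability,
\[
\|A^\top(YK_1Y\cdots K_{m-1}Y-Y^m)B\|=\tO\big(\|A\|\|B\|\sqrt{k/N_m}\big).
\]
\end{lemma}
\begin{proof}
Assume $m\ge2$. Let $A',B'$ have at most $k$ columns and be independent of $\Xi_i$. Applying (P2) on their joint column space gives $\|A'^\top(K_i-I)B'\|=\tO(\sqrt{k/d})\|A'\|\|B'\|$. Also,
\[
\|K_iB'\|\le\|\Xi_i\|\,\|\Xi_i^\top B'\|/d_0=O\big(\sqrt{1+N/d}\big)\|B'\|.
\]
The matrix in the statement equals $\sum_{i=1}^{m-1}A^\top Y^i(K_i-I)YK_{i+1}\cdots K_{m-1}YB$. In each term at most $m-2$ factors $K$ stand to the right of $K_i-I$. It remains to note that $(1+N/d)^{m-2}/d=O(1/N_m)$.
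\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $\Neff\ge r\log^Cd$, as otherwise there is nothing to prove. Split the relevant inputs into their components along and orthogonal to $\beta$. The latter are Gaussian and independent of the labels, so (P1) and (P2) give
\begin{equation}\label{eq:pop}
\frac1N\tilde X^\top Y^m\tilde X=b_{m,0}I+
\begin{pmatrix}0&b_{m,1}\beta^\top\\ b_{m,1}\beta&b_{m,2}\beta\beta^\top\end{pmatrix}
+\tO\big(\sqrt{r/N}\big).
\end{equation}
By Lemma~\ref{lem:sketch} with $A=B=\tilde X$, the same holds for $T_m/N$ with error $\tO(\sqrt{r/N_m})$. Take $m=\ell_*$. If $b_{m,1}\ne0$, divide the lower-left block by $b_{m,1}$ and normalize it. Otherwise take the top eigenvector of the symmetrized lower-right block divided by $b_{m,2}$, and apply the Davis--Kahan theorem. This proves the first claim.

The sign matters only if $g_*$ is not even, and it is already correct if $\ell_1=\ell_*$. In the remaining case, form $T_{\ell_1}$ from fresh blocks. Apply Lemma~\ref{lem:sketch} with $A=X_\cI\hat\beta$, $B=\mathbf 1$ and $k=1$. With \eqref{eq:pop}, it shows that the lower-left block of $T_{\ell_1}/N$ has inner product
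\[
b_{\ell_1,1}\ip{\hat\beta}{\beta}+\tO\big(N_{\ell_1}^{-1/2}+\sqrt{r/N}\big)
\]
with $\hat\beta$. This determines the sign. Finally, predict $g_*(\ip{\hat\beta}{x})$ and use $\E_x|g_*(\ip{u}{x})-g_*(\ip{u'}{x})|=O(|u-u'|)$ for unit vectors $u,u'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
The state has the same form with $Y=\mathrm{diag}(\lambda^{N-j}y_j)$. Deleting all but the last $\min\{N,\lceil d\log^2d\rceil\}$ examples changes $T_m$ by less than any power of $1/d$. Apply Lemma~\ref{lem:sketch}, (P1) and (P2) to the remaining examples, and divide $T_m$ by $\sum_j\lambda^{m(N-j)}=\Theta(\min\{N,d\})$. We obtain the main term of \eqref{eq:pop} with error $\tO(\sqrt{r/\min\{N,d\}})$. Conclude as above, with $m=\ell_2$ for even links and $m=\ell_1$ otherwise. These are finite by Lemma~\ref{lem:finite}.
\end{proof}

\section{Limits of Arbitrary Readouts}\label{app:lower}
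\subsection{Reduction and Coordinates}
We always have $\cQ_N\le(N+1)/r$. To see this for $N<r$, reveal all $(x_j,y_j,z_j)$. The projection of $\beta$ on the span of the relevant inputs has expected squared norm $N/r$, and the rest of $\beta$ is uniform on a sphere in a space of dimension $r-N$. The claimed bound on $\cQ_N$ follows if $\ell_*=1$ or $N\le d\log^Cd$, and it is trivial if $r\le\log^Cd$. From now on we therefore assume
\[
\ell_*\ge2,\qquad N\ge d\log^Cd,\qquad r\ge\log^Cd,
\]
where $C$ is chosen after all other constants.

Write the standard basis as $e_0,\dots,e_{d-1}$, the first $r$ vectors being relevant. Let $O$ be a Haar orthogonal matrix on these $r$ coordinates, extended by the identity. We may generate the data as $\beta=Oe_0$ and $x_j=O(z_j,X_j)$. Here $X\in\R^{N\times(d-1)}$ is standard Gaussian with rows $X_j$, and $O$, $X$ and $(y_j,z_j)_j$ are independent. Define
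\[
Z=[\mathbf 1,(z_j)_j],\qquad \Sigma_m=Z^\top Y^mZ,\qquad a_{m,p}=\sum_jy_j^m\He_p(z_j),\qquad \nu^2=N\E y^2.
\]
Then
\begin{equation}\label{eq:frame}
O^\top v=\begin{pmatrix}a_{1,1}\\U_0\end{pmatrix},\qquad
O^\top MO=\begin{pmatrix}a_{1,2}&U_1^\top\\U_1&W\end{pmatrix},
\end{equation}
where $U=[U_0,U_1]=X^\top YZ$ and $W=X^\top YX-a_{1,0}I$.

\begin{lemma}\label{lem:good}
There are $L=\tO(1)$ with $L\ge1$ and a constant $c_0>0$ such that $(y_j,z_j)_j$ has the following properties with high probability.
\begin{enumerate}
\item[(a)] $|y_j|,|z_j|\le L$, and $|a_{m,p}-Nb_{m,p}|\le L\sqrt N$ for $m\le\max\{\ell_*,4\}$ and $p\le2$.
\item[(b)] There are $Q,\tilde Q\in\R^{N\times n}$ with orthonormal columns and $n\ge c_0N$, and a diagonal $D\succeq c_0I$, such that $Q^\top\tilde Q=0$, $YQ=\tilde QD$ and $s_{\min}(\tilde Q^\top Z)\ge c_0\sqrt N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is (P1). For (b), split the examples into consecutive pairs $(y,z),(y',z')$. Keep a pair if $y\ge c$ and $y'\le-c$, where $c>0$ is small enough that this has positive probability. A kept pair contributes to $Q$ and $\tilde Q$ the columns
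\[
\frac{(\sqrt{|y'|},-\sqrt y)}{\sqrt{y+|y'|}}\quad\text{and}\quad\frac{(\sqrt y,\sqrt{|y'|})}{\sqrt{y+|y'|}},
\]
supported on that pair. They are orthogonal, and $Y$ maps the first to $\sqrt{y|y'|}$ times the second.

The corresponding row of $\tilde Q^\top Z$ is sub-Gaussian, and its first entry is at least $1$. If its second-moment matrix were singular, then $\sqrt y(z-t)=-\sqrt{|y'|}(z'-t)$ on kept pairs for some constant $t$. By independence, $y(z-t)^2$ would be almost surely constant on $\{y\ge c\}$. This is impossible because $(g_*(z)\pm\tau)(z-t)^2$ is a nonconstant polynomial. Bernstein's inequality over the independent pairs gives (b).
\end{proof}

We now condition on $(y_j,z_j)_j$ with these properties, and all estimates are uniform in this choice. The rows of $U$ are then independent $\mathcal N(0,\Sigma_2)$ vectors, and
\begin{equation}\label{eq:sigma}
\Sigma_2/\nu^2=\bar\Sigma+\tO(N^{-1/2}),\qquad \bar\Sigma=\begin{pmatrix}1&\mu\\\mu&\kappa\end{pmatrix}\succ0.
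\end{equation}

\subsection{A Gaussian Component Inside the State}
Give the space of pairs $(U,W)$, with $W$ symmetric, the squared norm $\|U\|_F^2+\frac12\|W\|_F^2$. Write the gradient as $\nabla=(\partial_U,\partial_W)$ with $\partial_U=[\partial_0,\partial_1]$. Thus $(\partial_W)_{ii'}$ differentiates along $e_ie_{i'}^\top+e_{i'}e_i^\top$.

A \emph{test function} is a smooth compactly supported $F(U,W)$. For differential operators with random coefficients, we write $\mathcal A\equiv\mathcal B$ if $\E[\mathcal AF]=\E[\mathcal BF]$ for all test functions, entrywise in the case of matrices. Derivatives always act on $F$ alone, never on the coefficients. A random variable is an operator of order zero.

\begin{lemma}\label{lem:ibp}
Let $1\le k=O(\log d)$.
\begin{enumerate}
\item[(a)] Let $T$ be a tensor of order $k$ whose entries are polynomials of degree at most two in $X$. Then $\ip{T}{\nabla^k}\equiv S$ for a random variable with $\|S\|_{L^2}\le(C'k/N)^{k/2}\,\||T|\|_{L^4}$.
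\item[(b)] There is a complex random pair $(G_U,G_W)$ such that $P(\partial_U,\partial_W)\equiv P(G_U,G_W)$ for all polynomials $P$ of degree at most $k$. For $p\le d$, the $L^p$ norms of $\|G_U\|$ and $\|G_W\|$ are at most $C'\sqrt{d/N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=Q\Gamma+X'$, where $\Gamma=Q^\top X$ is standard Gaussian and independent of $X'$. Since $Q^\top YQ=0$, the pair $(U,W)$ is affine in $\Gamma$ given $X'$. Its linear part $\mathcal M$ has adjoint
\[
\mathcal M^*(\theta,\Theta)=Q^\top Y(Z\theta^\top+X'\Theta).
\]
Hence $\mathcal M\mathcal M^*\succeq\sigma^2I$ with $\sigma=c_0\,s_{\min}([\tilde Q^\top Z,\tilde Q^\top X'])$. The block $\tilde Q^\top X'=\tilde Q^\top X$ is standard Gaussian. A deterministic rotation of the rows turns $[\tilde Q^\top Z,\tilde Q^\top X]$ into
\[
\begin{pmatrix}R_0&\Gamma_1\\0&\Gamma_2\end{pmatrix},\quad\text{which has the left inverse}\quad
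\begin{pmatrix}R_0^{-1}&-R_0^{-1}\Gamma_1\Gamma_2^+\\0&\Gamma_2^+\end{pmatrix}.
\]
Here $R_0$ is $2\times2$ with $\|R_0^{-1}\|=O(N^{-1/2})$, and $\Gamma_1,\Gamma_2$ are standard Gaussian. By (P3), $\|\sigma^{-1}\|_{L^p}=O(N^{-1/2})$ uniformly for $p\le d$.

By the chain rule, $\nabla F=\mathcal K\nabla_\Gamma F$, where $\mathcal K=(\mathcal M\mathcal M^*)^{-1}\mathcal M$ depends only on $X'$ and has norm at most $1/\sigma$. For (a), condition on $X'$ and integrate by parts $k$ times in $\Gamma$. The adjoint of $\nabla_\Gamma^k$ maps tensor-valued Hermite chaos of degree $l$ to scalar chaos of degree $l+k$, with norm at most $\sqrt{(l+k)!/l!}$. Therefore
\[
\E[S^2\mid X']\le(k+2)!\,\sigma^{-2k}\,\E[|T|^2\mid X'],
\]
and Cauchy--Schwarz gives (a).

For (b), let $\Gamma'$ be an independent copy of $\Gamma$ and set $(G_U,G_W)=\mathcal K(\Gamma+\mathrm i\Gamma')$. The equivalence follows from $\He_l(t)=\E(t+\mathrm iz)^l$ for standard Gaussian $z$. Given $X'$, the Gaussian vector $\mathcal K\Gamma$ has covariance at most $\sigma^{-2}I$. By Jensen's inequality, its norm moments are bounded by those of $\sigma^{-1}$ times a standard Gaussian pair. The operator norms of such a pair are $O(\sqrt d)$ in $L^p$ for $p\le d$.
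\end{proof}

\subsection{Expansion in Powers of the Labels}
Rotating the feature will produce the vector of operators
\[
\cD=W\partial_1-\partial_WU_1-a_{1,1}\partial_0-a_{1,2}\partial_1.
\]
\begin{lemma}\label{lem:score}
Put $\hat U=U/(\nu\sqrt d)$, $\hat W=W/(\nu\sqrt d)$ and $\eta=(\mu\hat U_0+\delta\hat U_1)/s$.
\begin{enumerate}
\item[(a)] $\cD\equiv S$ for a random vector with $\E S_i^2=\tO(1+\Neff)$ for every $i$.
\item[(b)] $\cD\equiv S'$ for a random vector with $\E|S'/d+\hat W\eta|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U^{(m)}=X^\top Y^mZ$ and $W^{(m)}=X^\top Y^mX-a_{m,0}I$. Since $\nabla_XF=YZ(\partial_UF)^\top+YX\partial_WF$, Gaussian integration by parts gives
\[
U^{(m)}\equiv\partial_U\Sigma_{m+1}+\partial_WU^{(m+1)},\qquad
W^{(m)}\equiv a_{m+1,0}\partial_W+U^{(m+1)}\partial_U^\top+W^{(m+1)}\partial_W.
\]
Derivatives of test functions are test functions, so we may iterate. For any $k\ge2$,
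\begin{align}
U&\equiv\sum_{m=0}^{k-1}\partial_W^m\partial_U\Sigma_{m+2}+\mathcal E_U,\label{eq:U}\\
W&\equiv\sum_{m=1}^ka_{m+1,0}\partial_W^m+\sum_{m+m'\le k-2}\partial_W^m\partial_U\Sigma_{m+m'+3}\partial_U^\top\partial_W^{m'}+\mathcal E_W,\label{eq:W}
\end{align}
where
\[
\mathcal E_U=\partial_W^kU^{(k+1)},\qquad
\mathcal E_W=\sum_{m+m'=k-1}\partial_W^mU^{(k+1)}\partial_U^\top\partial_W^{m'}+W^{(k+1)}\partial_W^k.
\]

Say that an operator has \emph{size} at most $t$ if each of its entries is equivalent to a random variable of $L^2$ norm at most $t$. We bound sizes by Lemma~\ref{lem:ibp}(a). The coefficient tensor of an entry of $\partial_W^m\partial_U$ arises from a sum of at most $d^m$ orthonormal tensors, by applying in $m$ slots the map $A\mapsto A+A^\top$ of norm $\sqrt2$. Its norm is thus at most $(2d)^{m/2}$. In the same way, an entry of $\partial_W^m\partial_U\Sigma\partial_U^\top\partial_W^{m'}\partial_1$ has tensor norm at most $(2d)^{(m+m'+1)/2}\|\Sigma\|_F$. Moreover, $|a_{m,p}|$ and $\|\Sigma_m\|_F$ are at most $2NL^{m+2}$.

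Set $\vartheta=C''L\sqrt{kd/N}$ with $C''$ a large constant. The Frobenius norms of $U^{(k+1)}$ and $W^{(k+1)}$ are at most $L^kd^{O(1)}$ in $L^4$, with an exponent independent of $k$. By the same count, $\mathcal E_U$, $\mathcal E_W$, $\partial_W\mathcal E_U$ and $\mathcal E_W\partial_1$ have size at most $d^{O(1)}\vartheta^k$. Take $k$ to be a large multiple of $\log d$, and then take $C$ so large that $\vartheta\le1/2$. All four sizes are now at most $d^{-10}$.

(a) Substitute \eqref{eq:U} and \eqref{eq:W} into $\cD$. The second column of $\Sigma_m$ is $(a_{m,1},a_{m,2}+a_{m,0})$, so the terms $a_{m+1,0}\partial_W^m\partial_1$ cancel. Up to the remainders,
\[
\cD\equiv-\sum_{m=0}^k\partial_W^m(a_{m+1,1}\partial_0+a_{m+1,2}\partial_1)
+\sum_{m+m'\le k-2}\partial_W^m\partial_U\Sigma_{m+m'+3}\partial_U^\top\partial_W^{m'}\partial_1.
\]
The terms of the second sum have sizes $\tO(1)\vartheta^{m+m'+1}$, which add up to $\tO(1)$. In the first sum, a term with $m+1<\ell_*$ has coefficients at most $L\sqrt N$ by Lemma~\ref{lem:good}(a), and so has size $\tO(1)$. The other terms have sizes $\tO(\sqrt N)\vartheta^m$. These add up to $\tO(\sqrt N)\vartheta^{\ell_*-1}=\tO(\sqrt{\Neff})$.

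(b) Apply Lemma~\ref{lem:ibp}(b) to the constant-coefficient terms of order at least two in \eqref{eq:U} and \eqref{eq:W}, and take real parts. There are at most $m$ terms of order $m$. Each is equivalent to a matrix whose operator norm is at most $2NL^{m+3}(C'\sqrt{d/N})^m$ in $L^2$. Summing over $m\ge2$ and adding the remainders gives
\[
\partial_U\equiv(U-\Delta_U)\Sigma_2^{-1},\qquad \partial_W\equiv(W-\Delta_W)/a_{2,0},
\]
with $\|\Delta_U\|,\|\Delta_W\|=\tO(d)$ in $L^2$.

In each term of $\cD$, the coefficient is a function of $(U,W)$ that does not involve the variable being differentiated. It can be absorbed into the test function, so we may substitute these two equivalences. By (P2), $\|U\|$ and $\|W\|$ are $O(\sqrt{Nd})$ in $L^2$. The terms containing $\Delta_U$, $\Delta_W$, $a_{1,1}$ or $a_{1,2}$ therefore contribute $\tO(d\sqrt{d/N}+\sqrt d)=o(d)$ in $L^1$. By \eqref{eq:sigma}, what remains is, up to $o(d)$,
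\[
d\,\hat W\big((\hat U_1-\mu\hat U_0)/s-\hat U_1\big)=-d\,\hat W\eta.\qedhere
\]
\end{proof}

\subsection{Rotating the Feature}
Under our conditioning, $\ip{v}{\beta}$ and $\beta^\top M\beta$ are deterministic, so we move $\beta$ only in directions that preserve them. Identify the relevant subspace with $\R^r$ and put
\[
\bar v=\frac{v_\cI}{\nu\sqrt r},\qquad \bar M=\frac{M_{\cI\cI}}{\nu\sqrt r},\qquad V=[\beta,\bar v,\bar M\beta].
\]
By \eqref{eq:frame}, \eqref{eq:sigma}, (P2) and Bernstein's inequality, with high probability
\begin{equation}\label{eq:typ}
V^\top V=\mathrm{diag}(1,\bar\Sigma)+\tO(r^{-1/2}),\qquad \|\bar M\|=O(1),\qquad \tr\bar M=\tO(1).
\end{equation}
Let $P$ project onto the orthogonal complement of the columns of $V$. Let $\chi\in[0,1]$ be a fixed smooth function of $V^\top V$ that equals $1$ near $\mathrm{diag}(1,\bar\Sigma)$ and has compact support in the positive definite matrices.

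\begin{proposition}\label{prop:key}
Let $A(H)\in\R^{r\times r}$ and $f(H)\in\R^r$ be measurable with $\|A\|,|f|=O(1)$, and put $w=A\beta+f$. Let $S\equiv\cD$ be integrable, and put $\bar S=\sum_{i=1}^{r-1}S_iOe_i$. Then
\[
\E[\tr A-r\ip{\beta}{w}]=\E[\chi\ip{\bar S}{Pw}]+\tO(1+\sqrt r\,\E|w|).
\]
\end{proposition}
\begin{proof}
First let $A,f$ be smooth and compactly supported. For fixed $H$, $\xi=\chi Pw$ is a smooth tangent field on the sphere of features. For $1\le i<r$ put $F_i=\ip{\xi}{Oe_i}$, and put $F_i=0$ for $i\ge r$.

Replace $O$ by $O\exp(t(e_ie_0^\top-e_0e_i^\top))$ and differentiate $F_i$ at $t=0$ with $H$ fixed. The sum over $1\le i<r$ is the spherical divergence $\dv\xi$. Now regard $F_i$ as a function of $O$ and of the rotated state \eqref{eq:frame}. Its partial derivative in $O$ has mean zero by Haar invariance, since $O$ is independent of the rotated state. The rotated state moves with velocity
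\[
\dot a_{1,1}=(U_0)_i,\quad \dot a_{1,2}=2(U_1)_i,\quad \dot U_0=-a_{1,1}e_i,\quad
\dot U_1=(W-a_{1,2}I)e_i,\quad \dot W=-U_1e_i^\top-e_iU_1^\top.
\]
Summed over $i$, the first two velocities contribute $\partial_{a_{1,1}}\ip{U_0}{F}+2\partial_{a_{1,2}}\ip{U_1}{F}$. This vanishes, because $\xi$ is identically orthogonal to $\beta$, $\bar v$ and $\bar M\beta$. The last three contribute $\sum_i\cD_iF_i$. Hence
\begin{equation}\label{eq:div}
\E\dv\xi=\sum_i\E[\cD_iF_i]=\E\ip{\bar S}{\xi}.
\end{equation}
Neither end of \eqref{eq:div} contains a derivative of $A$ or $f$. By bounded almost sure approximation, the two ends agree for all bounded measurable $A,f$.

It remains to compute the divergence. Write $Pw=w-c_1\beta-c_2\bar v-c_3\bar M\beta$ with $c=(V^\top V)^{-1}V^\top w$. The Jacobian of $\xi$ in $\beta$ is $\chi(A-c_1I-c_3\bar M)$ plus a matrix of rank at most four and norm $O(1+\|\bar M\|)$. Thus
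\[
\dv\xi=\chi\,(\tr A-rc_1-c_3\tr\bar M)+O(1+\|\bar M\|).
\]
On the event \eqref{eq:typ}, we have $\chi=1$ and $c_1=\ip{\beta}{w}+\tO(r^{-1/2})|w|$. Its complement contributes $o(1)$ by Cauchy--Schwarz.
\end{proof}

\subsection{Completing the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may take $\hat\beta\in\R^r$. Let $\rho^2=\E\ip{\hat\beta}{\beta}^2$. Apply Proposition~\ref{prop:key} with $A=\hat\beta\hat\beta^\top$, $f=0$, and $S$ from Lemma~\ref{lem:score}(a). Since $\E|w|^2\le\rho^2$, Cauchy--Schwarz gives
\[
r\rho^2\le\tO\big(1+\rho\sqrt{r(1+\Neff)}\big).
\]
Hence $\rho^2=\tO((1+\Neff)/r)$. Removing the conditioning adds at most $1/d$.

The bound on $\cR_N$ holds for all $N$ and $r$, and we prove it without conditioning. Let $\beta'$ be a conditionally independent copy of $\beta$ given $H$. It is a randomized readout, so $\E\ip{\beta}{\beta'}^2\le\cQ_N$. Let $\pi_t=\mathbb P(y>t)$ and $p_t=\mathbb P(y>t\mid H,x)$. Let $\psi_{t,k}$ be the orthonormal Hermite coefficients of $z\mapsto\mathbb P(g_*(z)+\zeta>t)$. Then
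\[
\E(p_t-\pi_t)^2=\sum_{k\ge1}\psi_{t,k}^2\,\E\ip{\beta}{\beta'}^k\le\pi_t(1-\pi_t)\,\cQ_N^{1/2}.
\]
Since $|\hat y-y|=\int|\mathbf 1[\hat y>t]-\mathbf 1[y>t]|\,dt$, we obtain
\[
\cR_N\ge\int\E\min\{p_t,1-p_t\}\,dt\ge\int\min\{\pi_t,1-\pi_t\}\,dt-\cQ_N^{1/4}\int\sqrt{\pi_t(1-\pi_t)}\,dt.
\]
On the right, the first integral equals $\cR_0$. The second is finite because $y$ has all moments.
\end{proof}

\section{The Exact Overlap}\label{app:exact}
We keep the conditioning of Appendix~\ref{app:lower}. It can be removed at the end, because our estimates are uniform and the readouts we construct use only $H$. For random quantities, $o(1)$ means convergence to zero in probability. Define
\[
B=\frac{M_{\cdot\,\cI}}{\nu\sqrt d}\in\R^{d\times r},\qquad
h=\frac\mu s\,\frac{B^\top v}{\nu\sqrt d},\qquad
\Lambda(x)=\kappa-1+\alpha-\frac\delta sx,\qquad \Lambda=\Lambda(B^\top B).
\]
Let $E$ embed $\R^{r-1}$ as the first coordinates of $\R^{d-1}$. We compute in the frame \eqref{eq:frame}, where $\beta=e_0$ and
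\begin{equation}\label{eq:B}
B=\begin{pmatrix}o(1)&\hat U_1^\top E\\ \hat U_1&\hat WE\end{pmatrix},\qquad
\frac{v}{\nu\sqrt d}=\begin{pmatrix}o(1)\\\hat U_0\end{pmatrix},\qquad \hat U^\top\hat U=\bar\Sigma+o(1).
\end{equation}
By (P2), $\|B\|$, $\|\hat W\|$, $\|\hat U\|$ and $|h|$ have bounded moments and are $O(1)$ with high probability. We use this to truncate readouts and to pass from convergence in probability to convergence in mean.

\subsection{The Spectrum of the State}
\begin{lemma}\label{lem:goe}
There is a normalized GOE matrix $G$, independent of $U$, with $\|\hat W-G\|=o(1)$. The spectral law of $\Omega=E^\top G^2E$ tends to $\mathrm{MP}_\alpha$, and its extreme eigenvalues tend to $x_\pm$.
\end{lemma}
\begin{proof}
We use the following observation twice. Suppose that two orthogonally invariant symmetric matrices have the same limiting spectral law, whose support is an interval, and that their extreme eigenvalues tend to its endpoints. Then their ordered eigenvalues are uniformly close. Giving them the same Haar eigenvectors couples them within $o(1)$ in norm.

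Resample the component of $X$ in the two-dimensional column space of $YZ$, and call the result $X^\circ$. It is standard Gaussian and independent of $U$. We have $X-X^\circ=Q_0\Delta$, where $Q_0$ has two orthonormal columns and $\|\Delta\|=O(\sqrt d)$. Hence
\[
\|X^\top YX-X^{\circ\top}YX^\circ\|\le\|\Delta\|\big(\|Q_0^\top YX\|+\|Q_0^\top YX^\circ\|\big)=O(Ld)=o(\nu\sqrt d).
\]
So we may build $\hat W$ from $X^\circ$.

Fix $\epsilon>0$. Set to zero the labels exceeding $1/\epsilon$ in magnitude, round the others to $\epsilon\mathbb Z$, and set to zero the values that occur fewer than $\epsilon^6N$ times. Since $a_{4,0}=O(N)$, this changes $Y$ by $O(\epsilon\sqrt N)$ in Frobenius norm. By (P2) it changes $\hat W$ by $O(\epsilon)+o(1)$. The result is a linear combination of boundedly many independent centered Wishart matrices, each with $\Theta(N)$ samples. By (P4) and the observation, each of them can be coupled to an independent GOE matrix. The combination of these is a GOE matrix of scale $1+O(\epsilon)$. Letting $\epsilon\to0$ slowly proves the first claim.

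The observation also couples $G^2$ to $\Gamma^\top\Gamma/d$ for a square Gaussian $\Gamma$. Applying (P4) to $\Gamma E$ proves the second claim.
\end{proof}

The compression of $B^\top B$ to $\beta^\perp$ is $\Omega+pp^\top+o(1)$, where $p=E^\top\hat U_1$. By interlacing, $B^\top B$ has limiting law $\mathrm{MP}_\alpha$. With probability tending to one, it has at most two eigenvalues above and at most one below any fixed neighborhood of $[x_-,x_+]$.

Direct calculation gives $s\Lambda(x_\pm)=s\mu^2+(\delta\mp\sqrt\alpha)^2=\omega\mp2\delta\sqrt\alpha$. Thus $\Lambda(x)>0$ on $(x_-,x_+)$, and also at both endpoints unless $\mu=0$ and $\delta^2=\alpha$. Moreover, $s\Lambda(0)+(\alpha-1)\delta=\omega+2\alpha\delta$. So \eqref{eq:mp} yields
\begin{equation}\label{eq:q}
\alpha\int\frac{\mathrm{MP}_\alpha(dx)}{\Lambda(x)}=1-q.
\end{equation}

\subsection{A Linear Relation for the Feature}
\begin{lemma}\label{lem:linear}
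For $A,f$ as in Proposition~\ref{prop:key},
\[
\E\ip{A\beta+f}{\Lambda\beta-h}=d^{-1}\E\tr A+o(1).
\]
In particular, $\E\ip{f}{\Lambda\beta-h}^2\to0$ uniformly over readouts with $|f|=O(1)$.
\end{lemma}
\begin{proof}
Let $u=(0,E^\top\hat W\eta)$. By \eqref{eq:B}, $\ip{\hat U_1}{\eta}\to(\mu^2+\delta\kappa)/s=\kappa-1$. Therefore
\[
\Lambda\beta-h=(\kappa-1+\alpha)\beta-B^\top(0,\eta)+o(1)=\alpha\beta-u+o(1).
\]
As $G$ is independent of $U$, we have $\ip{EE^\top\hat U_i}{G\eta}=o(1)$ for $i=0,1$. Thus $V^\top u=o(1)$, and $\chi Pu=u+o(1)$ by \eqref{eq:typ}. Apply Proposition~\ref{prop:key} with $S'$ from Lemma~\ref{lem:score}(b) and divide by $d$:
\[
d^{-1}\E\tr A-\alpha\E\ip{\beta}{w}=-\E\ip{u}{w}+o(1).
\]
This is the first claim. For the second, take $w=f\ip{f}{\Lambda\beta-h}$, whose matrix $ff^\top\Lambda$ has trace $O(1)$.
\end{proof}

\subsection{The Optimal Readout}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
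Fix a small $\epsilon>0$. Let $\Pi$ be the spectral projector of $\Lambda$ on $(-\epsilon,\epsilon)$. Let $R$ be the inverse of $\Lambda$ on the kernel of $\Pi$, extended by zero. Define
\[
\beta_\epsilon=\Pi\beta+Rh,\qquad\text{so that}\qquad\beta-\beta_\epsilon=R(\Lambda\beta-h).
\]
Lemma~\ref{lem:linear} with $f=R\hat\beta$ shows that every readout satisfies
\begin{equation}\label{eq:proj}
\E\big(\ip{\hat\beta}{\beta}-\ip{\hat\beta}{\beta_\epsilon}\big)^2\to0.
\end{equation}
Since $\Pi R=0$, we have $1-|\beta_\epsilon|^2=\ip{R\beta+R^2h}{\Lambda\beta-h}$. The same lemma with $A=R$ and $f=R^2h$ gives
\[
\E|\beta_\epsilon|^2\to q_\epsilon:=1-\alpha\int_{\Lambda(x)\ge\epsilon}\frac{\mathrm{MP}_\alpha(dx)}{\Lambda(x)}.
\]
By \eqref{eq:q}, $q_\epsilon\downarrow q$ as $\epsilon\to0$. Together with \eqref{eq:proj}, this proves $\limsup\cQ_N\le q$.

For achievability we may assume $q>0$. Then $\Lambda(x)$ is bounded below by a positive constant on $[x_-,x_+]$, and $q_\epsilon=q$ for small $\epsilon$. If $\delta=0$, then $\Pi=0$. Otherwise $\Pi$ selects the eigenvalues of $B^\top B$ within $O(\epsilon)$ of the zero $x_0\notin[x_-,x_+]$ of $\Lambda(x)$. Its rank is therefore at most two, with probability tending to one.

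\textbf{Case 1: $\mu=0$.} Here $h=0$, so $\E|\Pi\beta|^2\to q$. A random unit vector in the range of $\Pi$ gives $\cQ_N\ge q/2-o(1)$. It remains to show that $\Pi$ has rank at most one when $\alpha<1$.

If the rank were two, interlacing would give an eigenvalue $x$ of $\Omega+pp^\top$ within $O(\epsilon)$ of $x_0$. It would satisfy $\ip{p}{(x-\Omega)^{-1}p}=1$. This expression has a bounded Lipschitz constant near $x_0$. Since $p$ is isotropic Gaussian and independent of $\Omega$, and since $\kappa=s$, its value at $x_0$ tends to
\[
\kappa\alpha\int\frac{\mathrm{MP}_\alpha(dx)}{x_0-x}=\delta(1-q)=\frac{\alpha(1+\delta)}{\alpha+\delta}\ne1.
\]
For small $\epsilon$, rank two thus has vanishing probability. A unit vector in the range of $\Pi$ then attains $q$.

\textbf{Case 2: $\mu\ne0$.} We claim that $|\Pi\beta|^2\le O(\epsilon)+o(1)$. Given this, \eqref{eq:proj} shows that $\hat\beta=Rh/|Rh|$ has overlap $\E|Rh|^2+o(1)\ge q-O(\epsilon)-o(1)$. Letting $\epsilon\to0$ slowly finishes the proof.

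To prove the claim, assume $\delta\ne0$. Let $f$ be one of the at most two orthonormal eigenvectors that span the range of $\Pi$, chosen measurably from $H$. Lemma~\ref{lem:linear} gives
\[
\ip{f}{h}=\ip{\Lambda f}{\beta}+o(1)=O(\epsilon)+o(1).
\]
Gaussian regression gives $\hat U_0=(\mu/\kappa)\hat U_1+u'+o(1)$, where $u'$ is independent of $(\hat U_1,G)$ and has independent entries of variance $O(1/d)$. Let $\tilde B$ be the matrix in \eqref{eq:B} with $\hat W$ replaced by $G$ and the corner entry set to zero. Since $\|B-\tilde B\|=o(1)$, the vector $f$ lies within $o(1)$ of the span of the at most three outlying eigenvectors of $\tilde B^\top\tilde B$. This span and $\tilde B$ are independent of $u'$, so $\ip{Bf}{(0,u')}=o(1)$. Consequently,
\[
\ip{f}{h}=\frac{\mu^2}{s\kappa}\ip{Bf}{B\beta}+o(1)=\frac{\mu^2x_0}{s\kappa}\ip{f}{\beta}+O(\epsilon)+o(1).
\]
Comparing the two expressions for $\ip{f}{h}$ proves the claim when $x_0\ne0$.

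If $x_0=0$, then $\alpha=1-\kappa<1$ and $|Bf|^2=O(\epsilon)$. By \eqref{eq:B},
\[
|Bf|\ge|\ip{f}{\beta}|\cdot\mathrm{dist}\big(\hat U_1,\mathrm{range}(GE)\big)-o(1).
\]
The squared distance tends to $\kappa(1-\alpha)>0$, because $\hat U_1$ is independent of $G$. The claim follows in this case as well.
\end{proof}

\end{document}
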